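\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}

\title{Entropy-Regularized Major-Minor Mean Field Games with Finitely Many Minor States: Uniqueness by Random Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
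\maketitle

\begin{abstract}
This paper studies entropy-regularized major-minor mean field games in which the minor players stop, or switch between finitely many states. We perturb the timing of the game: the possible moves are opened one at a time, each for an exponentially distributed duration. For bounded Lipschitz data, any finite number of stages and any positive entropy weights, the resulting game has exactly one subgame-perfect equilibrium, even when strategies may depend on the history and on sunspots. No monotonicity or smallness condition is needed. All closed-loop subgame-perfect equilibria with $N$ minor players converge to this equilibrium at rate $N^{-1/2}$. The perturbation can be made arbitrarily small. Given a continuous-time major-minor game with finite states and actions, Lipschitz data and Poisson opportunities to move, its split version with mesh $\tau$ and entropy weight $\lambda$ yields, through a public signal, an $O(\lambda+\sqrt\tau)$-equilibrium of the unperturbed game. For potential games without a major player, the limit $\lambda,\tau\to0$ selects the maximizers of the potential.
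\end{abstract}

\section{Introduction}

Mean field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, replace a large population by its distribution. The theory is most complete when the equilibrium is unique and stable. The master equation is then well posed, and it yields the convergence of the $N$-player games \cite{CDLL}. The usual sufficient conditions are monotonicity or a short horizon.

In MFGs of optimal stopping these conditions exclude the leading examples. In a bank run each withdrawal encourages further withdrawals, and there can be many equilibria; see Carmona, Delarue and Lacker \cite{CDL17} and Nutz \cite{Nutz}. Nutz, San Martin and Tan \cite{NST} show that some mean field equilibria are not limits of $N$-player equilibria.

A major player, as in Huang \cite{Huang}, makes the problem harder. The major-minor master system is well posed for short horizons \cite{CCP2,MZZ}, and its Lipschitz solutions are studied in \cite{Meynard}. Delarue and Mou \cite{DM} reach arbitrary horizons when the minor players' costs are monotone and the major player's Brownian noise is strong enough. For games of stopping, Yu, Zhang, Zhang and Zhou \cite{YZZZ} prove existence in discrete time. They add an entropy term to the major player's reward, which makes her best response unique. Their paper is our starting point, and we ask whether entropy can make the \emph{equilibrium} unique. A large entropy weight does so in ordinary MFGs, by contraction \cite{CK}. A small weight alone does not.

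The other known remedy is common noise. Uniqueness is restored for linear-quadratic games in \cite{Foguen} and by an infinite-dimensional noise in \cite{Delarue}. The closest result to ours is due to Bayraktar, Cecchin, Cohen and Delarue \cite{BCCD}, who treat finite-state MFGs with a Wright--Fisher noise. They use the smoothing effect of a degenerate parabolic operator, and they need a strong additional drift near the boundary of the simplex. Their model is a limit of games between weighted players \cite{BCCD2}, and Cecchin and Delarue \cite{CD} use it to select equilibria of potential games. None of these works has a major player. A common noise with jumps appears in \cite{BLL}, under monotonicity.

The present paper restores uniqueness by a different mechanism, which involves no diffusion and allows a major player. The moves available to the minor players are opened one at a time, each during a \emph{window} of exponential length. In a window the direction in which the population moves is known in advance, and the equilibrium determines only the speed. The exponential law removes time from the state, and the entropy keeps the speed positive. After division by the speed, the master equation becomes an ordinary differential equation along fixed parallel segments of the simplex. Its characteristics therefore cannot cross.

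We make three contributions, all for finitely many minor states and bounded Lipschitz data. First, the split game has a unique subgame-perfect equilibrium, for any finite number of stages and any positive entropy weights (Theorem \ref{thm:main}). The major player's state space can be any standard Borel space. To our knowledge, this is the first result that restores uniqueness in nonlinear major-minor games with no monotonicity or smallness condition. Second, all closed-loop subgame-perfect equilibria of the corresponding $N$-player game converge at rate $N^{-1/2}$ (Theorem \ref{thm:N}). Third, splitting is a small perturbation. For a continuous-time game with finite states and actions and Poisson opportunities, the equilibrium of a fine splitting gives an approximate equilibrium of the unperturbed, unregularized game with a public signal (Theorem \ref{thm:small}). For potential games without a major player, it approaches the maximizers of the potential (Theorem \ref{thm:select}).

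Uniqueness is claimed only for the split game. It can fail if the entropy is removed, if a window has a deterministic length, or if two moves are open together (Examples \ref{ex1}--\ref{ex3}). Outside the potential case we do not identify a limit as the perturbation vanishes.

Several ingredients come from earlier work. Splitting with exponential times is used for fluid models by Agazzi, Mattingly and Melikechi \cite{AMM}. Doraszelski and Judd \cite{DJ} study games with finitely many players and a random order of moves. Frankel and Pauzner \cite{FP} obtain uniqueness from Poisson opportunities and Brownian shocks, under strategic complementarity. Uniqueness through a Lipschitz decoupling field goes back to Ma, Protter and Yong \cite{MPY}. The comparison of $N$-player values with the master field is the method of \cite{CDLL}, used for finite states in \cite{BC,CP} and with a major player in \cite{CCP1}.

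Section \ref{sec:pf} formulates the game and Section \ref{sec:ass} states the assumptions. Section \ref{sec:uniq} proves existence and uniqueness and gives the examples. Section \ref{sec:N} treats the $N$-player game, and Section \ref{sec:small} lets the noise and the entropy vanish. Two routine lemmas are proved in Appendix \ref{app}.

\paragraph{Notations}
We write $\cP(E)$ for the probability measures on $E$. The set $S$ is finite and $\Delta:=\cP(S)$. Elements of $\Delta$ are row vectors, with $\ell^1$ norm $|\cdot|$. A \emph{value vector} is $W=(V,Y)\in\R\times\R^S$, where $V$ refers to the major player and $Y(x)$ to a minor player in state $x$. Its maximum norm is $\|W\|$, and $\one_x$ is the unit vector of the coordinate $Y(x)$. The positive part of $D$ is $D_+$. The constant $C$ may change from line to line.

\section{Problem Formulation}\label{sec:pf}

The minor players have states in $S$. The major player has states in $S^0$ and actions in $A$. Both are standard Borel spaces, and $A$ carries a reference probability $\varpi$. The game has stages $k=0,\dots,T-1$. Stage $k$ comes with a pair $(i_k,j_k)$ of distinct states in $S$ and a rate $\nu_k>0$. We drop the index $k$ when the stage is fixed.

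\subsection{Transition Law}

Stage $k$ starts from the major player's state $Z_k$ and the distribution $m_k\in\Delta$. It has two parts.

\emph{The window.} Its length $\xi_k$ is exponential with rate $\nu_k$, independent of everything else, and not announced in advance. Each minor player in state $i$ receives opportunities to move to $j$ at the times of her own Poisson process of rate one. Nothing else moves. Put
\[
m[s]:=m+(m(i)-s)(\delta_j-\delta_i),\qquad 0\le s\le m(i)+m(j).
\]
This is the \emph{segment} through $m$, parametrized by the mass $s$ at $i$. If the population accepts an opportunity at time $t$ with probability $p_t$, its distribution is
\begin{equation}\label{flow}
m_{k,t}=m_k[s_t],\qquad \dot s_t=-p_ts_t,\qquad s_0=m_k(i).
\end{equation}

\emph{The closing.} Let $m_k^+:=m_{k,\xi_k}$. The major player chooses $\alpha_k\in\cP(A)$, and
\[
Z_{k+1}\sim\int_AP^0_k(Z_k,a,m_k^+,dz')\,\alpha_k(da).
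\]
Independently, each minor player moves according to a stochastic matrix $P_k(Z_k,m_k^+)$. Thus $m_{k+1}=m_k^+P_k(Z_k,m_k^+)$.

\begin{remark}
The closings are the transitions of \cite{YZZZ}. To obtain a game of stopping, let $S$ contain absorbing stopped copies of the active states, and let $j_k$ be a copy of $i_k$. The major player can stop through an absorbing state of $S^0$, and $S^0$ may be a space of paths. Moves between active states give games of switching.
\end{remark}

\subsection{Objective Functionals}

Fix entropy weights $\lambda^0,\lambda>0$. Let $\mathrm{KL}$ denote relative entropy and let $\cH(b):=-b\ln b-(1-b)\ln(1-b)$. The major player maximizes
\[
\E\Big[\sum_{k=0}^{T-1}\Big(\int_Af^0_k(Z_k,a,m_k^+)\,\alpha_k(da)-\lambda^0\,\mathrm{KL}(\alpha_k|\varpi)\Big)+g^0(Z_T,m_T)\Big].
\]
A minor player with state $X$ and acceptance probabilities $b$ maximizes
\[
\E\Big[\sum_{k=0}^{T-1}\Big(\int_0^{\xi_k}1_{\{X_{k,t}=i_k\}}\big(b_{k,t}\,r_k(Z_k,m_{k,t})+\lambda\cH(b_{k,t})\big)dt+f_k(X_{k,\xi_k},Z_k,m_k^+)\Big)+g(X_T,Z_T,m_T)\Big].
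\]
Here $r_k$ is the reward for stopping or switching. We regard $f_k$ and $g$ as vectors in $\R^S$. The Hamiltonian and its unique maximizer are
\[
h(D):=\max_{b\in[0,1]}\{bD+\lambda\cH(b)\}=\lambda\ln(1+e^{D/\lambda}),\qquad q(D):=h'(D)\in(0,1).
\]
The function $q$ is Lipschitz, and it is bounded away from zero on bounded sets.

\subsection{Major-Minor mean field equilibrium}

We allow sunspots, as in the weak equilibria of \cite{CDL16}. Fix any filtered probability space $(\Omega,\cF,(\cF_t),\Pb)$ satisfying the usual conditions, and give each window an independent sample $\omega_k$. A history at the start of stage $k$ is $\eta_k=(z_0,\omega_0,\xi_0,z_1,\dots,z_k)$. A minor strategy consists of jointly measurable maps $b_k(\eta_k;t,\omega_k)\in[0,1]$ that are progressively measurable for each $\eta_k$. A major strategy consists of kernels $\alpha_k(\eta_k,\omega_k,\xi_k)\in\cP(A)$. Given $m_0$, a population strategy $p$ determines the distribution after every history, including those that follow a deviation of the major player.

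\begin{definition}[Regularized Equilibrium]\label{def:eq}
A pair $(\alpha,p)$ is a (subgame-perfect) regularized equilibrium if the following hold for the distributions generated by $p$.
\begin{enumerate}[\upshape (i)]
\item After every closing history $(\eta_k,\omega_k,\xi_k)$, the strategy $\alpha$ maximizes the major player's continuation reward.
\item After every history $\eta_k$ and from every state in $S$, the strategy $p$ maximizes a minor player's continuation reward, given $\alpha$.
\end{enumerate}
\end{definition}

\subsection{The master system}

The unknowns are the values $W_k=(V_k,Y_k)$ in window $k$ and $w_k=(v_k,y_k)$ at its closing, as functions of $(z,m)$. The terminal condition is $W_T=(g^0,g)$. Given $W_{k+1}$, put $m':=mP_k(z,m)$ and
\[
\varphi(a):=f_k^0(z,a,m)+\int V_{k+1}(z',m')\,P^0_k(z,a,m,dz').
\]
Let $\alpha_k^*(z,m)(da)$ be the Gibbs measure proportional to $e^{\varphi(a)/\lambda^0}\varpi(da)$, and set
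\begin{equation}\label{closing}
\begin{split}
v_k(z,m)&=\lambda^0\ln\int_Ae^{\varphi/\lambda^0}d\varpi,\\
y_k(z,m)&=f_k(z,m)+P_k(z,m)\iint Y_{k+1}(z',m')\,P_k^0(z,a,m,dz')\,\alpha_k^*(z,m)(da).
\end{split}
\end{equation}
In the window, let $s=m(i_k)$ and let $\partial_s$ be the derivative along the segment. We require
\begin{equation}\label{window}
s\,q(D_k)\,\partial_sW_k=\nu_k(w_k-W_k)+h(D_k)\one_{i_k},\qquad D_k:=r_k+Y_k(j_k)-Y_k(i_k).
\end{equation}
A solution must be $C^1$ along each segment for $s>0$. At $s=0$ the left side is read as zero.

\section{Technical Assumptions}\label{sec:ass}

Call a function \emph{regular} if it is Borel, bounded, and Lipschitz in $m$ uniformly in its other arguments.

\begin{assumption}\label{ass}
The functions $f_k^0,g^0,f_k,g,r_k$ and $P_k$ are regular. The kernels $P_k^0$ are Borel, and they are Lipschitz in $m$ for the total variation norm, uniformly in $(z,a)$.
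\end{assumption}

The Lipschitz constants may be of any size. The next lemma is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:gibbs}
For bounded Borel $\varphi$, the Gibbs measure is the unique maximizer of $\int\varphi\,d\alpha-\lambda^0\mathrm{KL}(\alpha|\varpi)$, and the maximum is $\lambda^0\ln\int e^{\varphi/\lambda^0}d\varpi$. Both are Lipschitz in $\varphi$ for the supremum norm, the measure being taken in total variation. Under Assumption \ref{ass}, if $W_{k+1}$ is regular, then $w_k$ is regular and $\alpha_k^*$ is Lipschitz in $m$ uniformly in $z$.
\end{lemma}

\section{Existence and Uniqueness of Regularized Equilibrium}\label{sec:uniq}

We first fix a stage and suppress $k$ and $z$. Write $D(W,m):=r(m)+Y(j)-Y(i)$ and
\[
\Theta(W,m):=W+h(D(W,m))\one_i,\qquad \Phi(W,m):=\nu w(m)+\Theta(W,m)-(\nu+1)W.
\]
Then \eqref{window} reads $s\,q\,\partial_sW=\Phi(W,m)$. The only nontrivial row of the Jacobian of $\Theta(\cdot,m)$ has entries $1-q$ and $q$. Hence $\Theta(\cdot,m)$ is $1$-Lipschitz for the maximum norm.

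\begin{lemma}\label{lem:ode}
If $r$ and $w$ are regular, then \eqref{window} has a unique regular solution.
\end{lemma}

\begin{proof}
All constants below are uniform in $z$ and in the segment. Let $K$ be a Lipschitz constant of $\Phi$ in $m$, uniform in $W$. If the coordinate $c$ attains $\|W-W'\|$, then
\begin{equation}\label{diss}
\operatorname{sgn}(W_c-W'_c)\big(\Phi_c(W,m)-\Phi_c(W',m')\big)\le-\nu\|W-W'\|+K|m-m'|.
\end{equation}

\emph{Step 1: the endpoint.} The map $W\mapsto(\nu w(m)+\Theta(W,m))/(\nu+1)$ is a contraction. So $\Phi(\cdot,m[0])$ has a unique zero $W^\circ$, which every solution must take at $s=0$. This zero is bounded, and by \eqref{diss} it is $K/\nu$-Lipschitz in $m[0]$.

\emph{Step 2: existence on a segment.} For $\epsilon>0$, set $W^\epsilon=W^\circ$ for $s\le\epsilon$. For $s\ge\epsilon$, solve the locally Lipschitz equation $\partial_sW=\Phi/(sq)$. Let $\psi:=\|W^\epsilon-W^\circ\|$. By \eqref{diss}, its right derivative satisfies
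\[
\psi'\le\frac{-\nu\psi+2Ks}{sq}\qquad\text{wherever }\psi>0.
\]
Hence $\psi(s)\le2Ks/\nu$, and $W^\epsilon$ exists on the whole segment. It follows that $q$ is bounded below and that $\|\Phi(W^\epsilon,m[s])\|\le Cs$. Therefore $\|\partial_sW^\epsilon\|\le C$ uniformly in $\epsilon$. By the Arzel\`a--Ascoli theorem, a subsequence converges to a solution that is $C$-Lipschitz in $s$.

\emph{Step 3: comparison of segments.} Let $W,W'$ be Lipschitz solutions on the segments through $m,m'$, with acceptance probabilities $q,\tilde q$. The distance $\vartheta:=|m[s]-m'[s]|$ does not depend on $s$, and $\vartheta\le|m-m'|$. We have
\[
\partial_s(W-W')=\frac{\Phi(W,m[s])-\Phi(W',m'[s])}{sq}+\Big(\frac{\tilde q}{q}-1\Big)\partial_sW'.
\]
Let $\psi:=\|W-W'\|$. Wherever $\psi>K\vartheta/\nu$, the singular term has a favourable sign by \eqref{diss}, so $\psi'\le C(\psi+\vartheta)$. Since $\psi(0)\le K\vartheta/\nu$, Gronwall's lemma gives $\psi\le C\vartheta$.

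Taking $\vartheta=0$ proves uniqueness. In particular the Borel functions $W^\epsilon$ converge pointwise, so $W$ is Borel in $(z,m)$. Finally, if $s=m(i)\le m'(i)$, then
\[
\|W(m)-W(m')\|\le\|W(m[s])-W(m'[s])\|+\|W(m'[s])-W(m')\|\le C|m-m'|.\qedhere
\]
\end{proof}

Lemma \ref{lem:ode} gives one Markov solution. To exclude other equilibria, let $p$ be any progressively measurable acceptance process, and let $m_t$ be its flow \eqref{flow}. Suppose the players receive $w(m_t)$ if the window closes at time $t$. Consider the equation
\begin{equation}\label{bsde}
\tilde W_t=\E\Big[\int_t^\infty e^{-(\nu+1)(u-t)}\big(\nu w(m_u)+\Theta(\tilde W_u,m_u)\big)du\,\Big|\,\cF_t\Big].
\end{equation}
The right side is a contraction with constant $1/(\nu+1)$ on bounded adapted c\`adl\`ag processes. So there is a unique solution $\tilde W=(\tilde V,\tilde Y)$. Put $\tilde D_t:=D(\tilde W_t,m_t)$.

\begin{lemma}\label{lem:br}
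The major player's reward from the start of the window is $\E\tilde V_0$. The optimal reward of a minor player in state $x$ is $\E\tilde Y_0(x)$. A rule $b$ is optimal from state $i$ if and only if $b_t=q(\tilde D_t)$, $dt\otimes d\Pb$-a.e.
\end{lemma}

\begin{proof}
By \eqref{bsde}, the process $\tilde W_t+\int_0^t\big(\nu(w(m_u)-\tilde W_u)+h(\tilde D_u)\one_i\big)du$ is a martingale. For every coordinate $c$ other than $Y(i)$, this gives $\E\tilde W_{0,c}=\E\int_0^\infty\nu e^{-\nu t}w_c(m_t)\,dt$, as claimed.

A player who starts at $i$ is still there at time $t$ with conditional probability $\rho_t=\exp(-\int_0^tb_u\,du)$. Her reward is
\[
J(b)=\E\int_0^\infty e^{-\nu t}\Big(\rho_t\big(b_tr+\lambda\cH(b_t)\big)+\nu\rho_t\,y(i)+\nu(1-\rho_t)\,y(j)\Big)dt,
\]
where $r$ and $y$ are evaluated at $m_t$. The product rule applied to $e^{-\nu t}\big(\rho_t\tilde Y_t(i)+(1-\rho_t)\tilde Y_t(j)\big)$ gives
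\[
J(b)=\E\tilde Y_0(i)+\E\int_0^\infty e^{-\nu t}\rho_t\big(b_t\tilde D_t+\lambda\cH(b_t)-h(\tilde D_t)\big)dt.
\]
Since $\rho_t>0$, the claim follows from the definition of $h$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $W$ be the solution from Lemma \ref{lem:ode}, and put $\hat q_t:=q(D(W(m_t),m_t))$. Then $p=q(\tilde D)$ a.e.\ if and only if $p=\hat q$ a.e. In that case $\tilde W_t=W(m_t)$.
\end{lemma}

\begin{proof}
Put $\hat W_t:=W(m_t)$ and $R_t:=(p_t-\hat q_t)\,s_t\,\partial_sW(m_t)$, with $R=0$ if $s_0=0$. By \eqref{flow} and \eqref{window},
\[
\frac{d}{dt}\hat W_t=-\Phi(\hat W_t,m_t)-R_t.
\]
So $\hat W$ satisfies \eqref{bsde} with $R_u$ added inside the parentheses. If $p=\hat q$, then $R=0$. Hence $\tilde W=\hat W$ and $p=q(\tilde D)$.

Conversely, let $p=q(\tilde D)$. Since $\tilde W$ is bounded, $p\ge q_0$ for some $q_0>0$, and so $s_t\le e^{-q_0t}$. Therefore $\|R_t\|\le Ce^{-q_0t}\|\tilde W_t-\hat W_t\|$. The bounded function $\delta(t):=\sup_{u\ge t}\operatorname{ess\,sup}\|\tilde W_u-\hat W_u\|$ then satisfies
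\[
\delta(t)\le\frac{\delta(t)}{\nu+1}+C\int_t^\infty e^{-q_0u}\delta(u)\,du.
\]
Absorb the first term and iterate $n$ times. Since $e^{-q_0u}$ is integrable, this gives $\delta(0)\le\delta(0)\,C^n/n!$. Thus $\tilde W=\hat W$ and $p=\hat q$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} hold, and let $T\ge1$ and $\lambda^0,\lambda,\nu_k>0$ be arbitrary. The master system \eqref{closing}--\eqref{window} has a unique regular solution. The feedback rules
\begin{equation}\label{feedback}
p_{k,t}=q\big(D_k(Z_k,m_{k,t})\big),\qquad\alpha_k=\alpha_k^*(Z_k,m_k^+)
\end{equation}
form a regularized equilibrium, with continuation rewards $W_k(Z_k,m_k)$. For any sunspot space, every regularized equilibrium satisfies \eqref{feedback} after every history, the first identity holding $dt\otimes d\Pb$-a.e. In particular the equilibrium flow is unique. It is a function of $m_0$, the major player's path and the window lengths.
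\end{theorem}

\begin{proof}
The first statement follows by backward induction from Lemmas \ref{lem:gibbs} and \ref{lem:ode}. Since $D_k$ is Lipschitz in $m$, equation \eqref{flow} with the rule \eqref{feedback} has a unique solution. So \eqref{feedback} defines strategies.

\emph{Existence.} Suppose that, from stage $k+1$ on and after every history, each player's reward against \eqref{feedback} is at most her coordinate of $W_{k+1}(Z_{k+1},m_{k+1})$, with equality if she follows \eqref{feedback}. This is true when $k+1=T$. By Lemma \ref{lem:gibbs} and \eqref{closing}, the same holds at the closing of stage $k$, with $w_k(Z_k,m_k^+)$. By Lemmas \ref{lem:br} and \ref{lem:dec}, it holds at the start of stage $k$, with $W_k(Z_k,m_k)$.

\emph{Uniqueness.} Let $(\alpha,p)$ be a regularized equilibrium. Suppose that its continuation rewards after every history $\eta_{k+1}$ equal $W_{k+1}(Z_{k+1},m_{k+1})$. At a closing history of stage $k$, the measure $m_{k+1}$ does not depend on the major player's choice. Definition \ref{def:eq}(i) and Lemma \ref{lem:gibbs} therefore force $\alpha_k=\alpha_k^*(Z_k,m_k^+)$. Hence the closing rewards are $w_k(Z_k,m_k^+)$.

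Now fix $\eta_k$. Definition \ref{def:eq}(ii) and Lemma \ref{lem:br} give $p_k=q(\tilde D)$ a.e. By Lemma \ref{lem:dec}, $p_k$ satisfies \eqref{feedback} and the continuation rewards at $\eta_k$ are $W_k(Z_k,m_k)$. This completes the induction.
\end{proof}

None of the three features of the model can be dropped from the theorem. In the following examples $T=1$, there is no major player, $r=f=0$, and $P$ is the identity. The terminal reward is $d(m)$ in state $j$ and zero elsewhere. For $\nu=1$ and a deterministic flow, the argument of Lemma \ref{lem:br} shows that the best response is $q(D_t)$, where $D$ is the bounded solution of
\begin{equation}\label{adv}
\dot D_t=D_t+h(D_t)-d(m_t).
\end{equation}

\begin{example}[No entropy]\label{ex1}
Let $\lambda=0$, so that $h(D)=D_+$ and a player accepts when $D>0$. Take $\nu=1$, $m_0=\delta_i$ and $d(m)=3/4-m(i)$. If nobody moves, then $D_t=-1/4$, so this is an equilibrium. If everybody accepts, then $s_t=e^{-t}$ and \eqref{adv} gives $D_t=3/8-s_t/3>0$. This is a second equilibrium.
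\end{example}

\begin{example}[Deterministic length]\label{ex2}
Let $\lambda=1$, $\xi=1$, $m_0=\delta_i$ and $d(m)=K(0.7-m(i))$. Given the final mass $s$ at $i$, the advantage solves $\dot D=h(D)$ with $D_1=K(0.7-s)$. The best response leaves the mass $\exp(-\int_0^1q(D_t)\,dt)$ at $i$. This mass is continuous in $s$. It tends to $e^{-1}$ as $D_1\to+\infty$ and to $1$ as $D_1\to-\infty$. For large $K$, the response therefore maps each of $[0,0.5]$ and $[0.9,1]$ into itself, and it has a fixed point in both.
\end{example}

\begin{example}[Two open moves]\label{ex3}
Let $\lambda=\nu=1$ and $S=\{i,j,i',j'\}$. Open $i\to j$ and $i'\to j'$ together, and start from $(\delta_i+\delta_{i'})/2$. The players at $i'$ receive only entropy, so they accept with a constant probability $q'>0$. Thus $m_t(i')=e^{-q't}/2$ acts as a clock. Choose a Lipschitz $\chi\ge0$ such that $t\mapsto\chi(m_t(i'))$ is nonzero and supported in $[1,1.1]$. Let $d(m)=K\chi(m(i'))(0.7-2m(i))$.

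Write $h(D_t)=\ln2+c_tD_t$ with $c_t\in[0,1]$. Then \eqref{adv} gives
\[
D_t=\int_t^\infty\big(d(m_u)-\ln2\big)\,e^{-\int_t^u(1+c)}\,du.
\]
The paths $\sigma_t=2m_t(i)$ satisfy $\sigma_0=1$ and $-\sigma\le\dot\sigma\le0$, and they form a compact convex subset of $C([0,1.1])$. If $\sigma_1\le0.5$, then $D\ge K/C-\ln2$ on $[0,1]$. If $\sigma_1\ge0.9$, then $\sigma>0.8$ on $[1,1.1]$, so $D\le-K/C$ on $[0,1]$. For large $K$, the continuous best-response map preserves both $\{\sigma_1\le0.5\}$ and $\{\sigma_1\ge0.9\}$. Schauder's theorem gives an equilibrium in each.
\end{example}

\section{Convergence of the $N$-Player Equilibria}\label{sec:N}

Consider the same game with $N$ minor players, and with their empirical measure $m^N$ in place of $m$. At an opportunity, a player chooses $b\in[0,1]$ and receives $\lambda\cH(b)$. With probability $b$ she also receives $r_k(Z_k,m^N)$ and moves. All states are public, as are the times, owners and outcomes of all opportunities. Strategies are arbitrary Borel functions of this history, and they need not be symmetric. A profile is subgame perfect if no player can gain by deviating after any history. The next lemma is proved in Appendix \ref{app}.

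\begin{lemma}\label{lem:Nexist}
Under Assumption \ref{ass}, a subgame-perfect equilibrium exists for every $N$.
\end{lemma}

\begin{theorem}\label{thm:N}
Let Assumption \ref{ass} hold. There is a constant $C$, depending on the game but not on $N$, such that every subgame-perfect equilibrium has the following properties.
\begin{enumerate}[\upshape (i)]
\item After every history in window $k$ with no pending decision, each continuation reward is within $C/\sqrt N$ of the corresponding coordinate of $W_k(z,m^N)$. All acceptance probabilities, and all choices of the major player in total variation, are within $C/\sqrt N$ of the rules \eqref{feedback} evaluated at $m^N$.
\item Starting from the same major state, the play can be coupled with the mean field equilibrium so that
\[
\E\max_{k\le T}\Big(|m_k^N-m_k|+1_{\{Z_k^N\ne Z_k\}}\Big)\le C\big(|m_0^N-m_0|+N^{-1/2}\big).
\]
\end{enumerate}
\end{theorem}

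\begin{proof}
A minor player has on average at most $1/\nu_k$ further opportunities in window $k$, and the major player can always use $\varpi$. So the equilibrium rewards are bounded uniformly in $N$, and we may assume that $N$ is large. We prove (i) by backward induction on $k$. There is no error at stage $T$.

\emph{Step 1: the closing.} The minor players move independently, so
\[
\E|m^N_{k+1}-m^NP_k(z,m^N)|\le C/\sqrt N.
\]
The major player uses the Gibbs measure of her continuation reward as a function of $a$. By the induction hypothesis and the Lipschitz property of $W_{k+1}$, this function is within $C/\sqrt N$ of $\varphi$. By Lemma \ref{lem:gibbs}, her choice is within $C/\sqrt N$ of $\alpha_k^*(z,m^N)$. It follows from \eqref{closing} that all closing rewards are within some $\epsilon\le C/\sqrt N$ of $w_k(z,m^N)$.

\emph{Step 2: the window.} Label the players $l=0,\dots,N$, with $0$ the major player. For a history $\eta$ with no pending decision, let $U^l(\eta)$ be the continuation reward of player $l$. Let $W^l$ be the coordinate of $W_k$ for her current state, and put $\mathsf e^l(\eta):=U^l(\eta)-W^l(m^N)$. Let $\delta_n$ be the supremum of $|\mathsf e^l(\eta)|$ over all $l$ and all such histories with at most $n$ players at $i$. Then $\delta_0\le\epsilon$.

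Fix $\eta$ with exactly $n\ge1$ players at $i$. Write $m=m^N$, $s=n/N$, $m^-=m[s-1/N]$ and $D=D_k(z,m)$. The next event is the closing, with probability $\nu/(n+\nu)$, or an opportunity for one of the $n$ players, each with probability $1/(n+\nu)$. Let $\eta^{\rm a}_{l'}$ and $\eta^{\rm r}_{l'}$ be the histories after player $l'$ accepts or rejects. They depend on the time of the event, over which we take expectations below. Subgame perfection forces her acceptance probability to be
\[
b^{l'}=q\big(r+U^{l'}(\eta^{\rm a}_{l'})-U^{l'}(\eta^{\rm r}_{l'})\big).
\]
Hence, for some $q_0>0$ independent of $N$,
\begin{equation}\label{bclose}
b^{l'}\ge q_0,\qquad|b^{l'}-q(D)|\le C(\delta_n+1/N).
\end{equation}

At an opportunity of $l'\ne l$, the reward of player $l$ is
\[
W^l(m)+b^{l'}\big(W^l(m^-)-W^l(m)\big)+b^{l'}\mathsf e^l(\eta^{\rm a}_{l'})+(1-b^{l'})\,\mathsf e^l(\eta^{\rm r}_{l'}).
\]
At her own opportunity it is $U^l(\eta_l^{\rm r})+h\big(r+U^l(\eta_l^{\rm a})-U^l(\eta_l^{\rm r})\big)$. By the mean value theorem this equals
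\[
W^l(m)+h(D)+O(1/N)+\tilde b\,\mathsf e^l(\eta_l^{\rm a})+(1-\tilde b)\,\mathsf e^l(\eta_l^{\rm r})
\]
for some $\tilde b\in[q_0,1]$, after decreasing $q_0$ if necessary. In both cases the two error terms together are at most $\delta_n-q_0(\delta_n-\delta_{n-1})$ in absolute value. Summing over the events, and using \eqref{window} and \eqref{bclose}, we obtain
\[
(n+\nu)|\mathsf e^l(\eta)|\le\nu\epsilon+n\delta_n-nq_0(\delta_n-\delta_{n-1})+\big|s\,\partial_sW^l(m)+n\big(W^l(m^-)-W^l(m)\big)\big|+\frac{C(1+n\delta_n)}{N}.
\]
The expression inside the absolute value on the right equals
\[
N\int_{s-1/N}^s\big(s\,\partial_sW^l(m[s])-s\,\partial_sW^l(m[u])\big)du.
\]
It is $O(1/N)$, because $\partial_sW$ is bounded and $u\,\partial_sW(m[u])=\Phi/q$ is Lipschitz in $u$.

Put $\epsilon':=\epsilon+C/(\nu N)$. If $\delta_n>\max(\delta_{n-1},\epsilon')$, then $\delta_n$ is the supremum over histories with exactly $n$ players at $i$. The inequality above then gives $q_0(\delta_n-\delta_{n-1})\le C\delta_n/N$. Therefore
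\[
\delta_N\le\Big(1-\frac{C}{q_0N}\Big)^{-N}\epsilon'\le\frac{C}{\sqrt N}.
\]
Together with \eqref{bclose}, this proves (i).

\emph{Step 3: the flows.} Use the same window lengths in both games, and suppose that $Z_k^N=Z_k$. Run window $k$ for all $t\ge0$, independently of $\xi_k$. The mass at $i$ satisfies
\[
s^N_t=s_0^N-\int_0^t\bar b_us_u^N\,du+M_t.
\]
Here $\bar b$ is the average acceptance probability, taken to be $q(D_k(z,m^N))$ if $i$ is empty. The martingale $M$ has at most $N$ jumps of size $1/N$, so $\E\sup_tM_t^2\le4/N$. By (i), the process $\gamma:=s^N-s-M$ satisfies
\[
\frac{d}{dt}|\gamma_t|\le|M_t|+Cs_t\big(|\gamma_t|+|M_t|+|m_k^N-m_k|+N^{-1/2}\big).
\]
Since $\int_0^\infty s_t\,dt\le C$, Gronwall's lemma bounds $|m^N_{k,t}-m_{k,t}|$ by
\[
C(1+t)\big(|m_k^N-m_k|+N^{-1/2}+\sup|M|\big).
\]
Take $t=\xi_k$ and integrate. At the closing, the laws of the next major states differ in total variation by at most $C(|m_k^{N,+}-m_k^+|+N^{-1/2})$, and we couple them maximally. The estimate in Step 1 and induction on $k$ give (ii).
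\end{proof}

\section{Vanishing Noise and Regularization}\label{sec:small}

\subsection{The unperturbed game and its splitting}

We define a game $\GG$ on the time interval $[0,1]$, with no entropy and with all moves open at all times. The sets $S^0$ and $A$ are finite. The major player chooses a predictable $\cP(A)$-valued control, and her state $Z$ jumps with rate matrix $\Gamma(t,a,m)$, averaged over that control. She has a running reward $f^0(t,z,a,m)$ and a terminal reward $g^0(z,m)$.

Let $\cE$ be any nonempty set of moves $e=(i_e,j_e)$, and define $L_e$ by $\rho L_e=\rho(i_e)(\delta_{j_e}-\delta_{i_e})$. Opportunities for each move arrive at rate $\kappa>0$. There are also uncontrolled jumps, with rate matrix $Q(t,z,m)$. Given the population flow $\mu$, a minor player with predictable acceptance probabilities $b_t(e)$ has conditional law $\rho$ and reward $J^1$ given by
\begin{align*}
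\dot\rho_t&=\rho_t\Big(Q(t,Z_t,\mu_t)+\kappa\sum_eb_t(e)L_e\Big),\\
J^1&=\E\Big[\int_0^1\Big(\rho_tf(t,Z_t,\mu_t)+\kappa\sum_e\rho_t(i_e)b_t(e)r_e(t,Z_t,\mu_t)\Big)dt+\rho_1g(Z_1,\mu_1)\Big].
\end{align*}
The flow $\mu$ solves the first equation with the population's control and $\rho=\mu$, starting from $m_0$. Controls are functions of the past of $Z$ and of public signals. A profile is an \emph{$\epsilon$-equilibrium} if neither the major player nor a minor player, from any initial state, can gain more than $\epsilon$ by deviating.

\begin{assumption}\label{ass2}
The data $\Gamma,Q,r_e,f^0,f,g^0,g$ of $\GG$ are Lipschitz in $(t,m)$.
\end{assumption}

Let $\lambda\in(0,1]$, and let $\tau=1/n$ be so small that $I+\tau\Gamma$ and $I+\tau Q$ are stochastic. The \emph{split game} has rounds $\ell=0,\dots,n-1$, with the data frozen at time $\ell\tau$. Each round has one stage for each $e\in\cE$, in a fixed order, with $\nu=1/(\kappa\tau)$ and reward $r_e$. The last closing of a round has kernels $I+\tau\Gamma$ and $I+\tau Q$ and rewards $\tau f^0$ and $\tau f$. The other closings have identity kernels and no rewards. We take $\varpi$ uniform and $\lambda^0=\tau\lambda$. By Theorem \ref{thm:main}, this game has a unique regularized equilibrium.

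That equilibrium induces a profile $(\bar\alpha,\bar p)$ in $\GG$. At time $\ell\tau$, a public signal reveals independent exponential variables $\xi_{\ell,e}$ of mean $\kappa\tau$. Let $\cG_\ell$ and $\cG_\ell^+$ be the public information just before and just after this signal. From the signals and the states $Z_{\ell\tau}$, the players simulate the split equilibrium. Let $m_\ell$ and $m_\ell^+$ be the simulated distributions before and after the windows of round $\ell$. Let $p_{\ell,e}(u)$ be the simulated acceptance probability at time $u$ of window $e$. On $(\ell\tau,(\ell+1)\tau]$, the major player uses the Gibbs measure of the last closing of the round, and the minor players use
\[
\bar p_\ell(e):=\frac1{\kappa\tau}\,\E\Big[\int_0^{\xi_{\ell,e}}p_{\ell,e}(u)\,du\,\Big|\,\cG_\ell\Big]\in[0,1].
\]

\subsection{Approximate equilibria of the unperturbed game}

The Lipschitz constant of the master field need not stay bounded as $\tau,\lambda\to0$. The next proof therefore uses only that the field is bounded.

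\begin{theorem}\label{thm:small}
Let Assumption \ref{ass2} hold. There is a constant $C$, depending only on $\GG$, such that $(\bar\alpha,\bar p)$ is a $C(\lambda+\sqrt\tau)$-equilibrium of $\GG$. Moreover $\E\max_\ell|\mu_{\ell\tau}-m_\ell|\le C\sqrt\tau$ under every control of the major player.
\end{theorem}

\begin{proof}
All constants depend only on $\GG$. Let $(V_\ell,Y_\ell)$ be the simulated value vector at the start of round $\ell$, and $(v_\ell,y_\ell)$ the one at its last closing. All value vectors are bounded by $C$, since they are equilibrium rewards and a minor player has on average at most $\kappa|\cE|$ opportunities. Put
\[
d_\ell:=|\mu_{\ell\tau}-m_\ell|,\qquad|\xi_\ell|:=\sum_e\xi_{\ell,e}.
\]
Then $\E|\xi_\ell|^2=O(\tau^2)$. Let $B_\ell$ be the event that $Z$ jumps during round $\ell$, so that $\Pb(B_\ell|\cG_\ell^+)=O(\tau)$.

\emph{Step 1: the flow.} With $Q_\ell:=Q(\ell\tau,Z_{\ell\tau},m_\ell)$, we have
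\begin{align*}
m_{\ell+1}-m_\ell&=m_\ell\Big(\tau Q_\ell+\sum_eL_e\int_0^{\xi_{\ell,e}}p_{\ell,e}(u)\,du\Big)+O(\tau^2+|\xi_\ell|^2),\\
\mu_{(\ell+1)\tau}-\mu_{\ell\tau}&=m_\ell\Big(\tau Q_\ell+\kappa\tau\sum_eL_e\,\bar p_\ell(e)\Big)+O(\tau d_\ell+\tau^2+\tau1_{B_\ell}).
\end{align*}
The difference of the leading terms is a martingale increment with variance $O(\tau^2)$. Doob's inequality and the discrete Gronwall lemma give $\E\max_\ell d_\ell\le C\sqrt\tau$.

\emph{Step 2: the major player.} Let $\beta$ be any control, and let $\bar\beta$ be the conditional expectation given $\cG_\ell^+$ of its time average over round $\ell$. Note that $m_{\ell+1}$ is $\cG_\ell^+$-measurable. Consider the conditional expectation of $V_{\ell+1}$ plus her reward in the round. By Dynkin's formula it equals
\[
\int_A\varphi\,d\bar\beta+O\big(\tau(\tau+d_\ell+|\xi_\ell|)\big),
\]
where $\varphi$ is the function in \eqref{closing} for the last closing. Since $0\le\mathrm{KL}(\cdot|\varpi)\le\ln|A|$, we have $\int\varphi\,d\bar\beta\le v_\ell+\tau\lambda\ln|A|$. If $\beta=\bar\alpha$, we have $\int\varphi\,d\bar\beta\ge v_\ell$. Also $\E[v_\ell|\cG_\ell]=V_\ell$. Sum over $\ell$ and use Step 1. Every control earns at most $V_0+C(\lambda+\sqrt\tau)$, and $\bar\alpha$ earns at least $V_0-C\sqrt\tau$.

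\emph{Step 3: oscillation of the minor values.} From now on the major player uses $\bar\alpha$. Let $D_{\ell,e}(u)$ be the simulated advantage at time $u$ of window $e$. Run the windows of round $\ell$ one after the other. By \eqref{window}, the current vector $Y$ plus the accumulated integral of $h(D)\one_{i_e}$ is then a martingale. In particular,
\begin{equation}\label{round}
Y_\ell=\E\Big[y_\ell+\sum_e\one_{i_e}\int_0^{\xi_{\ell,e}}h(D_{\ell,e}(u))\,du\,\Big|\,\cG_\ell\Big].
\end{equation}
Let $|\cdot|_2$ be the Euclidean norm and $\theta_\ell^2:=\E[|y_\ell-Y_\ell|_2^2\,|\,\cG_\ell]$. By \eqref{round},
\[
\E[|y_\ell|_2^2\,|\,\cG_\ell]\ge|Y_\ell|_2^2+\theta_\ell^2-C\tau.
\]
By \eqref{closing}, $Y_{\ell+1}=y_\ell+O(\tau)$ outside $B_\ell$, so $\E|Y_{\ell+1}|_2^2\ge\E|y_\ell|_2^2-C\tau$. Summing gives $\sum_\ell\E\theta_\ell^2\le C$, and hence
\begin{equation}\label{theta}
\tau\sum_\ell\E\theta_\ell\le C\sqrt\tau.
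\end{equation}

Put $\bar D_{\ell,e}:=r_e(\ell\tau,Z_{\ell\tau},m_\ell)+Y_\ell(j_e)-Y_\ell(i_e)$. Doob's inequality for the martingale above and the Cauchy--Schwarz inequality give
\[
\E\Big[\int_0^{\xi_{\ell,e}}|D_{\ell,e}(u)-\bar D_{\ell,e}|\,du\,\Big|\,\cG_\ell\Big]\le C\tau(\theta_\ell+\tau).
\]
Both $h(D)$ and $q(D)D$ are within $\lambda\ln2$ of $D_+$. With $\epsilon_\ell:=\lambda+\tau+\theta_\ell+d_\ell$, we conclude that
\begin{equation}\label{approx}
Y_\ell=\E[y_\ell|\cG_\ell]+\kappa\tau\sum_e(\bar D_{\ell,e})_+\one_{i_e}+O(\tau\epsilon_\ell),\qquad\bar p_\ell(e)\bar D_{\ell,e}=(\bar D_{\ell,e})_++O(\epsilon_\ell).
\end{equation}

\emph{Step 4: the minor player.} Let $b$ be any control, with conditional law $\rho$. Let $\Lambda_\ell$ be $\rho_{(\ell+1)\tau}Y_{\ell+1}$ plus the reward in round $\ell$. We have
\[
\rho_{(\ell+1)\tau}Y_{\ell+1}=\rho_{\ell\tau}Y_{\ell+1}+(\rho_{(\ell+1)\tau}-\rho_{\ell\tau})\,y_\ell+O(\tau^2+\tau1_{B_\ell}).
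\]
Apply Dynkin's formula to the first term and the equation for $\rho$ to the second. By \eqref{closing}, the terms that do not involve $b$ combine to $\rho_{\ell\tau}y_\ell$, and
\begin{align*}
\E[\Lambda_\ell|\cG_\ell^+]={}&\rho_{\ell\tau}y_\ell+\kappa\sum_e\rho_{\ell\tau}(i_e)\,\bar D_{\ell,e}\,\E\Big[\int_{\ell\tau}^{(\ell+1)\tau}b_t(e)\,dt\,\Big|\,\cG_\ell^+\Big]\\
&+O\big(\tau(\tau+d_\ell+|\xi_\ell|+\|y_\ell-Y_\ell\|)\big).
\end{align*}
Let $\bar b_\ell(e)\in[0,1]$ be the conditional expectation given $\cG_\ell$ of the time average of $b(e)$ over the round. By \eqref{approx},
\[
\E[\Lambda_\ell|\cG_\ell]=\rho_{\ell\tau}Y_\ell+\kappa\tau\sum_e\rho_{\ell\tau}(i_e)\big(\bar b_\ell(e)\bar D_{\ell,e}-(\bar D_{\ell,e})_+\big)+O(\tau\epsilon_\ell).
\]
The middle term is nonpositive for every $b$, and it is $O(\tau\epsilon_\ell)$ for $b=\bar p$. Sum over $\ell$ and use Step 1 and \eqref{theta}. Every control earns at most $\rho_0Y_0+C(\lambda+\sqrt\tau)$, and $\bar p$ earns at least $\rho_0Y_0-C(\lambda+\sqrt\tau)$.
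\end{proof}

\subsection{Selection in potential games}

\begin{assumption}\label{ass3}
The sets $S^0$ and $A$ are singletons, and $Q$ and $r_e$ do not depend on $m$. Moreover $f(t,\cdot)$ and $g$ are the gradients along $\Delta$ of Lipschitz functions $F(t,m)$ and $G(m)$.
\end{assumption}

For a deterministic control $b$ with flow $\rho$ starting from $m_0$, define the potential
\[
\Pi(b):=\int_0^1\Big(F(t,\rho_t)+\kappa\sum_e\rho_t(i_e)b_t(e)r_e(t)\Big)dt+G(\rho_1).
\]
The controls form a weak-$*$ compact set on which $\rho$ and $\Pi$ are continuous, so $\Pi$ has maximizers. The following is the counterpart for random splitting of the selection principle of \cite{CD}.

\begin{theorem}\label{thm:select}
Under Assumptions \ref{ass2} and \ref{ass3}, $\E\,\Pi(\bar p)\ge\max\Pi-C(\lambda+\sqrt\tau)$. As $\lambda,\tau\to0$, at any relative speed, the uniform distance from $t\mapsto m_{\lfloor t/\tau\rfloor}$ to the set of flows of maximizers tends to zero in probability.
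\end{theorem}

\begin{proof}
\emph{Step 1: the master field is a gradient.} We argue by backward induction on the stages, starting from $U_T=G$. Suppose that $Y_{k+1}$ is the gradient of $U_{k+1}$ along $\Delta$. By \eqref{closing}, $y_k$ is the gradient of $u(m):=U_{k+1}(mP_k)$, with $\tau F(\ell\tau,m)$ added at the last closing of a round. Define the Lipschitz function
\[
U=U_k:=u+s\,h(D)/\nu.
\]
Let $X:=Y(j)-Y(i)$. By \eqref{window}, $sq\,\partial_sX=\nu(y(j)-y(i)-X)-h(D)$. Since $r$ does not depend on $m$, this gives $\partial_sU=-X$.

For $x\ne i,j$, let $\partial_x$ be the derivative in the direction $\delta_x-\delta_j$, and put $\zeta:=\partial_xU$. Then $\zeta=y(x)-y(j)+sq\,\partial_xX/\nu$ almost everywhere. In the sense of distributions, $\partial_s\zeta=-\partial_xX$, which is bounded. So on almost every segment, $\zeta$ is a bounded solution of
\[
sq\,\partial_s\zeta=\nu\big(y(x)-y(j)-\zeta\big).
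\]
By \eqref{window}, $Y(x)-Y(j)$ solves the same equation. Nonzero solutions of the homogeneous equation grow at least like $s^{-\nu}$ as $s\to0$. Hence $\zeta=Y(x)-Y(j)$ almost everywhere. Since $Y$ is continuous, $U$ is $C^1$ with gradient $Y$ along $\Delta$.

\emph{Step 2: the equilibrium solves a planner's problem.} By Step 1,
\[
\nu(u-U)+s\max_{b\in[0,1]}\big\{b(r-\partial_sU)+\lambda\cH(b)\big\}=0,
\]
and the maximum is attained at $q(D)$. Consider a planner who chooses the acceptance probability of the whole population in the split game. She earns $s(br+\lambda\cH(b))$ per unit time in the windows, $\tau F$ in each round, and $G$ at the end. The display is her Bellman equation. Differentiating $e^{-\nu t}U(m_t)$ along any controlled flow shows that the equilibrium maximizes her expected reward.

\emph{Step 3: comparison.} By Step 1 of the proof of Theorem \ref{thm:small}, her reward in equilibrium is $\E\,\Pi(\bar p)+O(\lambda+\sqrt\tau)$. Let $b^*$ maximize $\Pi$. In window $(\ell,e)$ she can use the average of $b^*(e)$ over round $\ell$. The same flow estimate applies to this rule, so it earns at least $\Pi(b^*)-C\sqrt\tau$. This proves the inequality. Hence $\Pi(\bar p)\to\max\Pi$ in probability, and the last claim follows from compactness and Theorem \ref{thm:small}.
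\end{proof}

\appendix
\section{Proofs of Lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:gibbs}]
Let $\alpha^\varphi$ be the Gibbs measure. The first claim follows from the identity
\[
\int\varphi\,d\alpha-\lambda^0\mathrm{KL}(\alpha|\varpi)=\lambda^0\ln\int e^{\varphi/\lambda^0}d\varpi-\lambda^0\mathrm{KL}(\alpha|\alpha^\varphi).
\]
The maximum is $1$-Lipschitz in $\varphi$. Along the line from $\varphi$ to $\varphi'$, the logarithmic derivative of the Gibbs density is at most $2\|\varphi-\varphi'\|_\infty/\lambda^0$ in absolute value. This gives the bound in total variation. If $W_{k+1}$ is regular, Assumption \ref{ass} shows that the function $\varphi$ in \eqref{closing} is regular. The remaining claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:Nexist}]
We construct symmetric Markov values backward in $k$. At a closing, the major player uses the Gibbs measure of her continuation value. This defines bounded Borel closing values $w^N=(v^N,y^N)$.

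In the window we use induction on the number $n$ of players at $i$. For $n=0$ the values are $w^N$. For $n\ge1$, let $u_i^-$ and $u_j^-$ be the values at $i$ and $j$ after one more move; the first is not needed if $n=1$. The value $u$ of a player at $i$ must solve
\[
\nu\big(y^N(i)-u\big)+h(r+u_j^--u)+(n-1)\,q(r+u_j^--u)\,(u_i^--u)=0.
\]
The left side is continuous in $u$ and tends to $\mp\infty$ as $u\to\pm\infty$, uniformly in $z$. Its least zero is therefore bounded and Borel in $z$. Let the players accept with probability $b=q(r+u_j^--u)$. Every other value $U$ is determined by the linear equation $\nu(w^N-U)+nb\,(U^--U)=0$, where $U^-$ is its value after one more move.

These bounded values satisfy each player's Bellman equation against the strategies of the others. The total number of events has finite mean under every profile. By optional stopping, no player can gain by deviating after any history.
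\end{proof}

\end{document}
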